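\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\SO}{\mathbf{SO}}
\newcommand{\grpG}{\mathbf{G}}
\newcommand{\gothg}{\mathfrak{g}}
\newcommand{\Sph}{\mathrm{S}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\td}{\mathrm{d}}
\newcommand{\sd}{{\circ}\mathrm{d}}
\newcommand{\II}{\mathrm{II}}
\newcommand{\nn}{\mathbf{n}}
\newcommand{\tO}{\tilde{O}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\MSE}{MSE}

\title{A Two-Thirds Error Law for the Embedded Minimum Energy Observer under Small Isotropic Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

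\begin{document}
\maketitle

\begin{abstract}
The observer of van Goor and Mahony solves a minimum energy problem on an embedded homogeneous space exactly, for a cost that depends on its own past estimates.
We ask how accurate it is when the noise is precisely the noise for which it was tuned.
We answer this for a class of compact orbits that includes spheres and rotation groups, with the full state measured, small isotropic white noise, and the observer started at the true state with the steady-state Kalman gain.
Let $\varepsilon^2$ be the mean square error of the Kalman filter for the linearised problem.
With overwhelming probability, and over any horizon polynomial in $1/\varepsilon$, the estimate is the unique global minimiser of the value function.
Its gain nevertheless decays, and its locally time-averaged square error rises from $\varepsilon^2$ to $(\varepsilon^2)^{2/3}$ along an explicit curve that is the same for every orbit in the class.
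A different input matrix restores the Kalman error.
For implicit outputs we show that the observer can absorb only a finite amount of residual energy.
As a result, the quaternion attitude observer with sampled Gaussian vector noise almost surely ceases to exist in finite time.
\end{abstract}

\section{Introduction}

A state estimator that has converged is judged by how well it rejects noise.
For small noise the benchmark is the Kalman filter of the linearised problem, and the extended Kalman filter attains it under suitable hypotheses \cite{picard}.
Minimum energy filtering \cite{mortensen} is a deterministic route to estimators of this kind.
On a nonlinear state space its value function is usually replaced by an expansion of second \cite{zamani,saccon} or higher order \cite{breiten}.
Van Goor and Mahony \cite{vgm} found a way to avoid the expansion.
They embed a homogeneous space in a Euclidean space where the system is linear, propagate an exactly quadratic value function there, and track a critical point of its restriction to the manifold.

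The value function is quadratic because the input matrix of the disturbance does not depend on the candidate trajectory.
In the tuning proposed in \cite{vgm}, this matrix spans the tangent space at the observer's current estimate.
The cost is therefore built from the observer's own history, and minimising it does not by itself make the estimation error small.

Related filters have a long history.
Linear filters in the embedding space, followed by normalisation, appear in \cite{choukroun,aguiar}, and projections onto a constraint are studied in \cite{simon,julier}.
The near-singularity of the ambient covariance of quaternion estimators is examined in \cite{baritzhack,carmi}.
The closest of these to the present work is \cite{carmi}, which shows that the error covariance becomes ill-conditioned as the error tends to zero.
We know of no earlier work that determines how such ill-conditioning feeds back on accuracy through a constrained minimiser, or that gives any error estimate for the observer of \cite{vgm}.

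In this paper we run that observer on the noise it was tuned for, and compute its error.
The results are the following.
\begin{itemize}
\item For full-state measurements and small isotropic white noise, on orbits that satisfy (A1)--(A3) below, we find the leading term of the error from an exact initialisation, uniformly over polynomially long horizons (Theorem~\ref{thm:main}).
The observer matches the Kalman error $\varepsilon^2$ for $o(1/\varepsilon)$ filter time constants.
After that its mean square error grows like $t^{2/3}$ and settles at $\varepsilon^{4/3}$, with constant one.
It remains the unique global minimiser of its value function throughout.
\item In the same setting, the Kalman error is recovered for all time if the disturbance in the cost may also act normal to the manifold (Lemma~\ref{lem:repair}).
\item For implicit outputs and isotropic state gain, we bound the total residual energy that the observer can absorb (Theorem~\ref{thm:budget}).
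The noisy quaternion example of \cite{vgm} almost surely exceeds the bound, so it has no solution for all time, even if the estimate may jump between global minimisers.
\end{itemize}

In the first setting, the ratio of the observer's long-run error to the Kalman error tends to infinity as the sensors improve.
The effect is absent from the small-noise limit on any fixed horizon.

\section{Preliminaries}

We write $|\cdot|$ for the Euclidean or Frobenius norm, and $|v|_A^2=v^\top Av$.
Let $\grpG\leq\SO(m)$ be compact and connected with Lie algebra $\gothg$, and let $\calM=\grpG\mathring{\xi}$ be the orbit of a unit vector, of dimension $k\geq1$.
The orthogonal projector onto the tangent space at $x$ is $\Pi_x$, and the second fundamental form of $\calM\subset\R^m$ is $\II_x$.
We use three assumptions.
\begin{itemize}
\item[(A1)] For some $\Ad$-invariant inner product on $\gothg$, an orthonormal basis $(E_i)$ satisfies $\sum_iE_ixx^\top E_i^\top=\Pi_x$ on $\calM$.
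\item[(A2)] $\calM$ is minimal in the unit sphere; that is, $\tr\II_x=-kx$.
\item[(A3)] The values of $\II_x$ span the normal space at $x$.
\end{itemize}
These hold for $\Sph^k\subset\R^{k+1}$.
They also hold for $n^{-1/2}\SO(n)\subset\R^{n\times n}$, $n\geq3$, under left multiplication.
In that case the inner product is $\tr(A^\top B)/n$, the second fundamental form at the identity is $A\mapsto A^2$ up to scale, $\sum_iE_i^2=-kI$, and the squares of skew matrices span the symmetric matrices.

A \emph{frame} at $x$ is a pair $\tau\in\R^{m\times k}$, $\nu\in\R^{m\times(m-k)}$ whose columns are orthonormal bases of the tangent and normal spaces.
In a frame, define
\[
\alpha(u,v):=\nu^\top\II_x(\tau u,\tau v),\qquad \alpha_uv:=\alpha(u,v),\qquad S_\zeta u:=\alpha_u^\top\zeta,\qquad \nn:=-\nu^\top x .
\]
The symmetric matrix $S_\zeta$ is the shape operator of the normal vector $\nu\zeta$.
Extend $\alpha[uu^\top]:=\alpha(u,u)$ and $\calL[uu^\top]:=\alpha_u\alpha_u^\top$ linearly to symmetric $k\times k$ matrices $X$.
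Since $\calM$ lies in the unit sphere and satisfies (A2),
\begin{equation}\label{eq:identities}
S_\nn=I,\qquad \calL[X]\nn=\alpha[X],\qquad \calL[I]\zeta=\alpha[S_\zeta],\qquad \calL[I]\nn=k\nn .
\end{equation}
For $z\in\calM$ near $x$, and $e=\tau^\top z$,
\begin{equation}\label{eq:chord}
\nu^\top(z-x)=\tfrac12\alpha(e,e)+O(|e|^3).
\end{equation}
By compactness we can fix $\delta_0>0$ such that, in every frame,
\begin{equation}\label{eq:delta0}
|\langle\nu\zeta,z-x\rangle|\leq\tfrac14|z-x|^2\qquad\text{for all }z\in\calM,\ |\zeta|\leq\delta_0 .
\end{equation}
Letting $z\to x$ gives $-\frac12I\preceq S_\zeta\preceq\frac12I$ for these $\zeta$.
By (A3) and the identity $\zeta^\top\calL[X]\zeta=\tr(S_\zeta XS_\zeta)$, the map $\calL$ preserves positive definiteness.
Hence
\begin{equation}\label{eq:Lambda}
\Lambda_\zeta:=\left(\tfrac12\calL[(I+S_\zeta)^{-1}]\right)^{1/2}
\end{equation}
is smooth and uniformly positive definite, over all frames and all $|\zeta|\leq\delta_0$.

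The small parameter below is $\sigma$, and $L:=\log(1/\sigma)$.
An event holds \emph{with overwhelming probability} if it fails with probability $O(\sigma^j)$ for every $j$.
We write $\tO(a)$ for a quantity bounded by $CL^Ca$, where $C$ is deterministic and independent of $\sigma$ and of time.
Stratonovich differentials are written $\sd$.

\section{Problem Description}

\subsection{The Observer}

The system in \cite{vgm} is $\dot\xi=-U_t\xi$, $y=C_t\xi$, with $\xi\in\calM$ and $U_t\in\gothg$.
Given the measured velocity $\hat U_t$, the observer state obeys $\dot{\hat X}=\hat X\hat U_t+\Delta\hat X$, and the estimate is $\hat\xi=\hat X^{-1}\mathring\xi$.
The value function is a quadratic on $\R^m$ that evolves by \cite[\S3.2]{vgm}
\[
\partial_tV_t(z)=-\langle\nabla V_t(z),\Delta z\rangle-\tfrac12|B_t^\top\nabla V_t(z)|^2_{Q_t^{-1}}+\tfrac12|y-C_t\hat X^{-1}z|^2_{R_t}.
\]
The correction $\Delta\in\gothg$ keeps $\mathring\xi$ a critical point of $V_t|_\calM$.
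The tuning of \cite[\S4.1]{vgm} is $B_t\mu=\hat X\sum_i\mu_iE_i\hat\xi$, with $Q_t^{-1}$ and $R_t^{-1}$ equal to the noise covariances.
We take the velocity noise to be isotropic, so $Q_t^{-1}=\sigma_1^2I$.

The known motion can be removed by a rotation.
Let $\dot Z=Z\hat U_t$ with $Z_0=I$, and put
\[
x=Z\xi,\qquad \hat x=Z\hat\xi,\qquad F_t(z)=V_t(\hat XZ^{-1}z).
\]
The derivative of $\hat XZ^{-1}$ is $\Delta\hat XZ^{-1}$, so the term in $\Delta$ cancels, and (A1) gives
\begin{equation}\label{eq:hjb}
\partial_tF_t(z)=-\tfrac12\sigma_1^2|\Pi_{\hat x_t}\nabla F_t(z)|^2+\tfrac12|y-C_tZ^{-1}z|^2_{R_t}.
\end{equation}
The estimate $\hat x_t$ is the continuous branch of nondegenerate critical points of $F_t|_\calM$ that starts at the minimiser of $F_0$.
Its index cannot change, so it is always a local minimiser.

\subsection{Noise Model}

Suppose that $C_t=I$ and $R_t^{-1}=\sigma_2^2I$.
Let the velocity and output errors be independent white noises with intensities $\sigma_1^2I$ and $\sigma_2^2I$, exactly as the tuning assumes.
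Then $x$ is a Brownian motion on $\calM$.
Indeed, its generator is $\frac12\sigma_1^2$ times the sum of squares of the vector fields $x\mapsto E_ix$.
These fields are divergence-free, so by (A1) the sum is the Laplacian.

Measure time in units of the Kalman time constant $\sigma_2/\sigma_1$, multiply $F_t$ by $\sigma_1\sigma_2$, and define
\[
\sigma^2:=\sigma_1\sigma_2,\qquad \varepsilon^2:=k\sigma^2 .
\]
Up to an additive constant, $F_t(z)=\frac12z^\top Hz-b^\top z$.
With $Y=\int Zy\,\td t$ and independent standard Brownian motions $W^1,W^2$ in $\R^m$, the system and observer become
\begin{subequations}\label{eq:model}
\begin{align}
\td x&=\sigma\Pi_x\,\td W^1-\tfrac12\varepsilon^2x\,\td t, & \td Y&=x\,\td t+\sigma\,\td W^2,\label{eq:signal}\\
\dot H&=I-H\Pi_{\hat x}H, & \td b&=\td Y-H\Pi_{\hat x}b\,\td t.\label{eq:observer}
\end{align}
\end{subequations}
The linearised problem is a Brownian motion in $\R^k$ observed in white noise.
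Its steady-state Kalman filter has unit gain and mean square error $\varepsilon^2$.
We start the observer at the true state and with this gain:
\begin{equation}\label{eq:init}
H_0=I,\qquad b_0=\hat x_0=x_0 .
\end{equation}

The triples $(H,b,\hat x)$ for which $\hat x$ is a nondegenerate local minimiser form a manifold with local coordinates $(H,b)$.
Thus \eqref{eq:model} has a unique solution until it leaves every compact subset of that manifold.
Since $b-Y$ is differentiable, the observer can be solved path by path, as it is for smooth data.
We also have
\begin{equation}\label{eq:Hlower}
H\succeq I .
\end{equation}
To see this, write $G=H-I$ and $\Theta=(I+\frac12G)\Pi_{\hat x}$.
Then $\dot G=(I-\Pi_{\hat x})-\Theta G-G\Theta^\top$ with $G_0=0$, and variation of constants gives $G\succeq0$.

The problem is to find the local mean square error
\[
\MSE(t):=\frac1\ell\int_t^{t+\ell}|\hat x_s-x_s|^2\,\td s,\qquad \ell:=\sigma^{-5/6}.
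\]
The window $\ell$ will turn out to be long compared with the correlation time of the error, and short compared with the time over which the gain changes.

\subsection{Fast and Slow Variables}

Carry a frame $(\tau,\nu)$ along $\hat x$ by stochastic parallel transport in the tangent and normal bundles \cite{hsu}.
Thus, for a semimartingale $\theta$ in $\R^k$,
\begin{equation}\label{eq:frame}
\td\hat x=\tau\,\sd\theta,\qquad \td\tau=\nu\,\alpha_{\sd\theta},\qquad \td\nu=-\tau\,\alpha_{\sd\theta}^\top ,
\end{equation}
and $\nn$ is constant.
The gradient $\eta=H\hat x-b$ is normal to $\calM$.
Define
\[
h=\tau^\top H\tau,\qquad c=\nu^\top H\tau,\qquad N=\nu^\top H\nu,\qquad \rho=\nu^\top\eta+\nn,\qquad e=\tau^\top x,
\]
and write $\rho=p(\nn+\zeta)$ with $p\in\R$ and $\zeta\perp\nn$.
The Hessian of $F_t|_\calM$ at $\hat x$ is
\[
P=h-I+S_\rho=(h-I)+p(I+S_\zeta).
\]
We will see that $h-I$ and $\zeta$ stay small, so that $1/p$ is the gain of the observer.
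The next three lemmas are proved in the Appendix.

\begin{lemma}\label{lem:frame}
As long as the solution of \eqref{eq:model} exists,
\begin{align*}
\td\theta&=P^{-1}\tau^\top\sd Y, &
\td h&=(I-h^2)\,\td t+\alpha_{\sd\theta}^\top c+c^\top\alpha_{\sd\theta},\\
\td e&=\tau^\top\sd x-\td\theta+S_{\nu^\top(x-\hat x)}\,\sd\theta, &
\td c&=-ch\,\td t+N\alpha_{\sd\theta}-\alpha_{\sd\theta}h,\\
\td\rho&=c\,\sd\theta-\nu^\top(x-\hat x)\,\td t-\sigma\nu^\top\sd W^2, &
\td N&=(I-cc^\top)\,\td t-\alpha_{\sd\theta}c^\top-c\,\alpha_{\sd\theta}^\top .
\end{align*}
\end{lemma}

Introduce the recent displacement $u$ of the estimate, and a remainder $r$, by
\[
\td u=-u\,\td t+\td\theta,\quad u_0=0,\qquad r:=c-N\alpha_u .
\]
Fix $K\geq2$, and let $K_0=2+\sup|\Lambda_\zeta^{-1}|$, the supremum being over all frames and $|\zeta|\leq\delta_0$.
Let $T$ be the smaller of $2\sigma^{-K}$ and the first time at which one of the following inequalities fails:
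\begin{gather}
\tfrac12<p<3\sigma^{-2/3},\qquad |\zeta|<\delta_0,\qquad |N|<K_0\sqrt p/\sigma,\label{eq:slowbounds}\\
|x-\hat x|<L^2\sigma\sqrt p,\quad |u|<L^4\sigma/\sqrt p,\quad |c|<L^4,\quad |h-I|<L^8\sigma,\quad |r|<L^{14}\sigma.\label{eq:fastbounds}
\end{gather}
For small $\sigma$ they all hold at $t=0$.
While they hold, $H$ and $b$ are bounded and $P\succeq S_\rho\succeq\frac p2I$ by \eqref{eq:Hlower}.
The solution therefore exists on $[0,T]$.

\begin{lemma}\label{lem:fast}
With overwhelming probability, \eqref{eq:fastbounds} holds on the closed interval $[0,T]$.
\end{lemma}

The slow variables are $\rho$ and $N$.
The next lemma is an averaging principle in the tradition of \cite{khasminskii}.
It needs a direct proof because the relaxation rate $1/p$ of the fast variable $e$ degenerates as $\sigma\to0$.

\begin{lemma}\label{lem:average}
With overwhelming probability, the following hold.
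On every subinterval of $[0,T]$ of length at most $\ell$, the variables $\rho$ and $\sigma N$ change by $\tO(\sigma^{1/6})$, and $\alpha$ changes by $\tO(\sigma^{7/12})$.
Whenever $t+\ell\leq T$,
\begin{align}
(N_{t+\ell}-N_t)/\ell&=I-\tfrac12\sigma^2N\calL[S_\rho^{-1}]N+\tO(\sigma^{1/12}),\label{eq:avgN}\\
(\rho_{t+\ell}-\rho_t)/\ell&=\tfrac12\sigma^2N\alpha[S_\rho^{-1}]-\tfrac14\sigma^2\alpha[S_\rho]+\tO(\sigma^{1/12})\,\sigma/\sqrt p,\label{eq:avgrho}\\
\MSE(t)&=\tfrac12\sigma^2\tr(S_\rho+S_\rho^{-1})\,\bigl(1+\tO(\sigma^{1/12})\bigr),\label{eq:avgmse}
\end{align}
where the right-hand sides are evaluated at time $t$.
\end{lemma}

\section{Error Analysis}

Define an increasing function $\psi:[0,\infty)\to[1,\infty)$ and a clock $s_\varepsilon$ by
\begin{equation}\label{eq:psi}
\int_1^{\psi(s)}\frac{2v\,\td v}{\sqrt{2v-1-\exp(2-2v)}}=s,\qquad
s_\varepsilon(t):=\frac{8}{3\varepsilon}\left(1-\exp(-\tfrac38\varepsilon^2t)\right).
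\end{equation}
The function $\psi$ is Lipschitz, $\psi(0)=1$, and $\psi(s)\sim(3s/\sqrt8)^{2/3}$ as $s\to\infty$.

\begin{theorem}\label{thm:main}
Assume (A1)--(A3), and consider \eqref{eq:model} with initial condition \eqref{eq:init}.
Fix $K\geq2$ and $\delta>0$, and let $p_*(t)=\psi(s_\varepsilon(t))$.
With overwhelming probability as $\sigma\to0$, the following hold for all $0\leq t\leq\sigma^{-K}$.
The observer exists on $[0,t+\ell]$, the estimate $\hat x_t$ is the unique global minimiser of $F_t|_\calM$, and
\[
1-\delta\leq\frac{\MSE(t)}{\frac12\varepsilon^2\left(p_*(t)+p_*(t)^{-1}\right)}\leq1+\delta .
\]
\end{theorem}

\begin{proof}
Work on the event of Lemmas~\ref{lem:fast} and~\ref{lem:average}.
The rest of the argument is deterministic.
It suffices to obtain a relative error $O(\delta)$ for all small $\delta$.
Below, constants in $O(\cdot)$ do not depend on $\delta$, and $o(1)$ refers to $\sigma\to0$ with $\delta$ fixed, uniformly in time.

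For $t\leq T$ we have $\eta=-(p-1)\hat x+p\nu\zeta$.
Also $\langle-\hat x,z-\hat x\rangle=\frac12|z-\hat x|^2$ for $z\in\calM$.
By \eqref{eq:delta0} and \eqref{eq:Hlower},
\[
F_t(z)-F_t(\hat x)=\langle\eta,z-\hat x\rangle+\tfrac12|z-\hat x|_H^2\geq\tfrac14p\,|z-\hat x|^2 .
\]
This proves global minimality up to time $T$.

We follow the slow variables on the grid $t_j=j\ell$.
Suppose that $t_j\leq T$, and that at $t_j$
\begin{equation}\label{eq:margin}
\tfrac34\leq p\leq\tfrac52\sigma^{-2/3},\qquad |\zeta|\leq\tfrac12\delta_0,\qquad |N|\leq(K_0-1)\sqrt p/\sigma .
\end{equation}
By Lemma~\ref{lem:fast} and the first part of Lemma~\ref{lem:average}, no inequality in \eqref{eq:slowbounds} or \eqref{eq:fastbounds} can fail during the next window.
Hence $T\geq\min(t_{j+1},2\sigma^{-K})$.
We will establish \eqref{eq:margin} inductively, and this will show that $T=2\sigma^{-K}$.

\emph{The initial phase.}
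Let $s=\sigma t$ range over a fixed interval $[0,s_1]$, and put $\bar N=\sigma N$.
This interval contains $O(s_1\sigma^{-1/6})$ windows, so $\alpha$ stays within $o(1)$ of its initial value.
While $p$ is bounded, \eqref{eq:avgN} and \eqref{eq:avgrho} are an Euler scheme, with step $\sigma\ell\to0$ and consistency error $o(1)$, for
\begin{equation}\label{eq:limit}
\bar N'=I-\tfrac12\bar N\calL[S_\rho^{-1}]\bar N,\qquad \rho'=\tfrac12\bar N\alpha[S_\rho^{-1}],\qquad \bar N(0)=0,\quad \rho(0)=\nn .
\end{equation}
By \eqref{eq:identities}, the solution of \eqref{eq:limit} has $\rho=p\nn$, and $\bar N$ acts as a scalar $n_\kappa$ on the eigenspace of $\calL[I]$ with eigenvalue $\kappa>0$.
These scalars satisfy
\[
n_\kappa'=1-\frac{\kappa n_\kappa^2}{2p},\qquad p'=\frac{kn_k}{2p}.
\]
Thus $p$ is strictly increasing and $0\leq n_\kappa\leq\sqrt{2p/\kappa}$.
Differentiation shows that $(kn_k^2-2p+1)\exp(2p)$ is conserved.
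It follows that $kn_k^2=2p-1-\exp(2-2p)$, and so $p=\psi(\sqrt k\,s)$.

The ratio $g=n_\kappa/\sqrt p$ satisfies $\sqrt p\,g'=1-\frac12\kappa g^2+O(1/p)$.
Since $p\to\infty$ and $\int^\infty p^{-1/2}\td s=\infty$, it converges to $\sqrt{2/\kappa}$.
Therefore $0\preceq\bar N/\sqrt p\preceq\Lambda_0^{-1}$, and $\bar N/\sqrt p\to\Lambda_0^{-1}$ as $s\to\infty$.
Choose $s_1$ so large that the solution of \eqref{eq:limit} has
\begin{equation}\label{eq:entry}
p(s_1)\geq2\delta^{-3},\qquad |\bar N(s_1)/\sqrt{p(s_1)}-\Lambda_0^{-1}|\leq\tfrac12\delta^2,
\end{equation}
and so that $\psi(s)/(3s/\sqrt8)^{2/3}$ is within $\delta^2$ of one for $s\geq s_1/2$.

The vector field in \eqref{eq:limit} is Lipschitz near this solution on $[0,s_1]$.
By the discrete Gronwall inequality, the grid values of $(\sigma N,\rho)$ stay within $o(1)$ of the solution.
In particular \eqref{eq:margin} holds at each step, and $\zeta=o(1)$.
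Since $s_\varepsilon(t)=\varepsilon t+o(1)$ in this phase, we also have $p=p_*+o(1)$.

\emph{A trapping region.}
For later times, define
\[
J=\frac{\sigma N}{\sqrt p},\qquad D=J-\Lambda_\zeta^{-1},\qquad \beta=\tfrac14\sigma p^{3/2},\qquad \lambda=\frac{\sigma\ell}{\sqrt p},\qquad \omega=\sqrt{k/2},
\]
and consider the region
\begin{equation}\label{eq:trap}
|\zeta|\leq\delta,\qquad |D|\leq\delta^2,\qquad p\geq\delta^{-3},\qquad k\beta\leq\omega+\delta .
\end{equation}
By \eqref{eq:entry}, the last grid point of the initial phase lies in this region.
For small $\delta$, \eqref{eq:trap} implies \eqref{eq:margin}.
We show that if \eqref{eq:trap} holds at one grid point, then it holds at the next, whose values we mark with $+$.

In the new variables, \eqref{eq:avgrho} reads
\begin{equation}\label{eq:rhostep}
(\rho^+-\rho)/\lambda=\Lambda_\zeta\nn+D\Lambda_\zeta^2\nn-\beta\calL[I](\nn+\zeta)+o(1).
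\end{equation}
Hence $p^+-p=O(\lambda)$ and $\zeta^+-\zeta=O(\lambda/p)$.
Moreover, $\alpha^+-\alpha=o(\lambda)$ because $\lambda\geq\sqrt{\sigma/3}$.
Equation \eqref{eq:avgN} gives $(J^+-J)/\lambda=I-J\Lambda_\zeta^2J+O(1/p)+o(1)$, and therefore
\begin{equation}\label{eq:Dstep}
(D^+-D)/\lambda=-\Lambda_\zeta D-D\Lambda_\zeta+O(\delta^3).
\end{equation}

Next expand $\Lambda_\zeta=\Lambda_0+\Lambda'+O(|\zeta|^2)$, with $\Lambda'$ linear in $\zeta$.
Differentiating \eqref{eq:Lambda} gives $\Lambda_0\Lambda'+\Lambda'\Lambda_0=-\frac12\calL[S_\zeta]$.
Apply this to $\nn$.
By \eqref{eq:identities}, $\Lambda_0\nn=\omega\nn$ and $\frac12\calL[S_\zeta]\nn=\Lambda_0^2\zeta$, so
\[
\Lambda_\zeta\nn=\omega\nn-\Gamma\zeta+O(|\zeta|^2),\qquad \Gamma:=(\Lambda_0+\omega I)^{-1}\Lambda_0^2 .
\]
The symmetric matrices $\Gamma$ and $\calL[I]$ are uniformly positive definite and preserve $\nn^\perp$.
Splitting \eqref{eq:rhostep} along $\nn$ and $\nn^\perp$ yields
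\begin{align}
(p^+-p)/\lambda&=\omega-k\beta+O(\delta^2),\label{eq:pstep}\\
p^+(\zeta^+-\zeta)/\lambda&=-\bigl(\Gamma+\beta\calL[I]+(\omega-k\beta)I\bigr)\zeta+O(\delta^2).\label{eq:zetastep}
\end{align}
The matrix in \eqref{eq:zetastep} is bounded, and it is at least $\Gamma-\delta I$.
Since $\lambda\to0$, there are constants $c_1,C_1>0$, independent of $\delta$, with
\[
|D^+|\leq(1-c_1\lambda)|D|+C_1\delta^3\lambda,\qquad
|\zeta^+|\leq(1-c_1\lambda/p^+)|\zeta|+C_1\delta^2\lambda/p^+ .
\]
For $\delta\leq c_1/C_1$, these preserve the first two inequalities of \eqref{eq:trap}.
By \eqref{eq:pstep}, $p$ increases when $k\beta\leq\omega-\delta/2$ and decreases when $k\beta\geq\omega+\delta/2$.
It can thus decrease only when it is of order $\sigma^{-2/3}$.
As $p$ and $\beta$ change by $o(1)$ in one step, the last two inequalities are preserved as well.
Hence \eqref{eq:trap} holds at all later grid points, and $T=2\sigma^{-K}$.

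\emph{The gain and the error.}
Let $\phi=\frac{\sqrt8}{3}p^{3/2}$.
By \eqref{eq:pstep} and \eqref{eq:psi},
\[
\phi^+=(1-\tfrac38\varepsilon^2\ell)\phi+\varepsilon\ell\,(1+O(\delta^2)),\qquad
s_\varepsilon^+=(1-\tfrac38\varepsilon^2\ell)s_\varepsilon+\varepsilon\ell\,(1+o(1)).
\]
At the end of the initial phase, $\phi=(1+O(\delta^2))s_\varepsilon$ by the choice of $s_1$.
Both recursions have the same positive coefficient, so this relation persists with a uniform constant.
Thus $p=(1+O(\delta^2))p_*$ and $|\zeta|\leq\delta$ at all grid points of both phases.
Between grid points, $p$, $p_*$ and $\zeta$ change by $o(1)$.
Substituting $S_\rho=p(I+S_\zeta)$ into \eqref{eq:avgmse} completes the proof.
\end{proof}

The properties of $\psi$ now give three regimes.

\begin{corollary}\label{cor:regimes}
In the setting of Theorem~\ref{thm:main}, let $t=t(\sigma)\leq\sigma^{-K}$.
As $\sigma\to0$,
\[
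\MSE(t)\sim
\begin{cases}
\varepsilon^2 & \text{if }\varepsilon t\to0,\\[2pt]
\frac12\left(\psi(s)+\psi(s)^{-1}\right)\varepsilon^2 & \text{if }\varepsilon t\to s\in(0,\infty),\\[2pt]
\varepsilon^{4/3}\left(1-\exp(-\frac38\varepsilon^2t)\right)^{2/3} & \text{if }\varepsilon t\to\infty,
\end{cases}
\]
where $\sim$ means that the ratio tends to one in probability.
In particular, $\MSE(t)\sim\varepsilon^{4/3}$ if $\varepsilon^2t\to\infty$.
\end{corollary}

\begin{remark}
The two terms of \eqref{eq:avgrho} explain the exponent.
The cost treats normal directions as free of disturbance, so $N$ grows until the jitter of the tangent plane stops it, at order $\sqrt p/\sigma$.
Through the curvature, the same jitter increases the normal gradient at a rate of order $\sigma/\sqrt p$.
This stiffens the constrained Hessian and ties the estimate to its own past.
The opposing term is the normal component of the estimation error, which has order $\sigma^2p$.
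The two balance at $p\asymp\sigma^{-2/3}$.
\end{remark}

\subsection{Selection of the Input Matrix}

The construction of \cite{vgm} allows any input matrix.
The choice $B_t=I_m$, $Q_t^{-1}=\sigma_1^2I_m$ admits normal disturbances that the system does not have, and replaces $\Pi_{\hat x}$ by $I$ in \eqref{eq:observer}.
The observer then reduces to a low-pass filter followed by nearest-point projection.
The following routine calculation, given in the Appendix, shows that this removes the loss.

\begin{lemma}\label{lem:repair}
Replace $\Pi_{\hat x}$ by $I$ in \eqref{eq:observer}, keep \eqref{eq:signal} and \eqref{eq:init}, and let $\hat x_t$ be any measurable choice of global minimiser of $F_t|_\calM$.
Then, uniformly in $t\geq0$,
\[
\mathbb{E}|\hat x_t-x_t|^2=\varepsilon^2(1-\exp(-2t))+O(\sigma^3).
\]
\end{lemma}

\subsection{Implicit Outputs}

The second kind of output in \cite{vgm} has $y=0$, with the measurement contained in $C_t$.
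Equation \eqref{eq:hjb} becomes
\begin{equation}\label{eq:implicit}
\partial_tF_t(z)=-\tfrac12\sigma_1^2|\Pi_{\hat x_t}\nabla F_t(z)|^2+\tfrac12z^\top A_tz,\qquad A_t=ZC_t^\top R_tC_tZ^\top\succeq0 .
\end{equation}
Here the accumulated residual forces the normal gradient to grow in the opposite sense, which softens the constrained Hessian.
The next result is deterministic and uses the original time units.

\begin{theorem}\label{thm:budget}
Assume (A1) and (A2), and let $\sigma_1>0$.
Let $A_t\succeq0$ be measurable and locally bounded, and suppose that $\bar a:=\liminf_{t\to\infty}\frac1t\int_0^t\tr A_s\,\td s$ is finite.
Let $F_0\geq0$ be a convex quadratic with $F_0(\hat x_0)=0$.
Suppose that \eqref{eq:implicit} has a solution on $[0,\infty)$ in which $\hat x_t$ is either a continuous branch of nondegenerate local minimisers of $F_t|_\calM$, or a measurable choice of global minimisers.
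Then
\[
\frac12\int_0^\infty\hat x_t^\top A_t\hat x_t\,\td t\leq F_0(0)+\sqrt{\frac{\bar a}{k\sigma_1^2}} .
\]
\end{theorem}

\begin{proof}
Let $v(t)=F_t(\hat x_t)$.
In both cases $v$ is locally Lipschitz, and $\dot v=(\partial_tF_t)(\hat x_t)$ almost everywhere.
For a continuous branch this is the chain rule.
For global minimisers it holds because $s\mapsto F_s(\hat x_t)-v(s)$ is nonnegative and vanishes at $s=t$.
Since $\eta=\nabla F_t(\hat x_t)$ is normal, $\dot v=\frac12\hat x^\top A\hat x\geq0$.

The Hessian of $F_t$ solves the Riccati equation $\dot H=A-\sigma_1^2H\Pi_{\hat x}H$, so $F_t$ remains convex.
By \eqref{eq:implicit}, $F_t(0)$ is nonincreasing.
Hence
\[
F_0(0)\geq F_t(0)\geq v-\langle\eta,\hat x\rangle .
\]
The Hessian of $F_t|_\calM$ at $\hat x$ has nonnegative trace, and by (A2) this trace is $\tr(\Pi_{\hat x}H)-k\langle\eta,\hat x\rangle$.
It follows that $v-F_0(0)\leq\tr(\Pi_{\hat x}H)/k\leq|\Pi_{\hat x}H|/\sqrt k$.
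Integrating the trace of the Riccati equation gives
\[
k\sigma_1^2\int_0^t\max\bigl(v(s)-F_0(0),0\bigr)^2\,\td s\leq\tr H_0+\int_0^t\tr A_s\,\td s .
\]
Divide by $t$ and take the lower limit.
The claim follows because $v$ is nondecreasing and $v(0)=0$.
\end{proof}

\section{Example: Attitude Estimation}

\subsection{Rotation Matrices}

Let $R\in\SO(3)$ be the attitude of a vehicle whose gyroscope has noise density $\sigma_g$.
Suppose that three orthonormal reference vectors are measured in the body frame, with noise density $\sigma_z$ in each component.
With $\xi=R^\top/\sqrt3$ this is an instance of \eqref{eq:model}, where
\[
k=3,\qquad \sigma_1=\sqrt{2/3}\,\sigma_g,\qquad \sigma_2=\sigma_z/\sqrt3,\qquad \varepsilon^2=\sqrt2\,\sigma_g\sigma_z .
\]
To leading order, the squared angular error is $\frac32|\hat x-x|^2$.
By Corollary~\ref{cor:regimes}, its local mean rises from $\frac32\varepsilon^2$ to $\frac32\varepsilon^{4/3}$.
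The final approach has time constant $4/(3\sigma_g^2)$ in physical units.

For instance, take $\sigma_g=\sigma_z=10^{-2}$ in SI units.
The leading terms give a root mean square error of $0.8^\circ$ initially and $3.7^\circ$ in the long run.
The time scale $1/\varepsilon$ corresponds to one minute, and the final time constant is $3.7$ hours.
These figures are evaluations of the asymptotic formulas and are not simulation results.

\subsection{Unit Quaternions}

In \cite[\S5]{vgm}, the state is $q\in\Sph^3$ and the state gain is isotropic.
A body-frame measurement $\hat z$ of a unit reference vector $\mathring z$ enters through
\[
C_tq=q*(0,\hat z)-(0,\mathring z)*q,\qquad y=0 .
\]
The output covariance prescribed there is a positive multiple of $\Pi_{\hat q}$.
This is singular, so we take its pseudo-inverse, $R_t=\sigma_z^{-2}\Pi_{\hat q}$.
The following proof also applies to $R_t=\sigma_z^{-2}I$.

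\begin{corollary}
Let $\hat z$ and $\mathring z$ be sampled at a fixed rate and held between samples.
Let each sample $\hat z_j$ be the true unit vector plus independent $N(0,\sigma_z^2I)$ noise, with $\sigma_z>0$.
Then, almost surely, the quaternion observer has no solution on $[0,\infty)$ in either sense of Theorem~\ref{thm:budget}.
\end{corollary}

\begin{proof}
The matrix $C_t$ is skew, so $C_t\hat q\perp\hat q$.
The quaternion norm is multiplicative.
On the $j$th sampling interval, and for any estimate, it follows that
\[
\hat x^\top A\hat x=\sigma_z^{-2}|C_t\hat q|^2\geq\sigma_z^{-2}(|\hat z_j|-1)^2,\qquad \tr A\leq4\sigma_z^{-2}(|\hat z_j|+1)^2 .
\]
By rotational invariance, the $|\hat z_j|$ are independent and identically distributed.
The strong law of large numbers shows that, almost surely, any solution on $[0,\infty)$ would have $\bar a<\infty$ and $\int_0^\infty\hat x^\top A\hat x\,\td t=\infty$.
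This contradicts Theorem~\ref{thm:budget}.
\end{proof}

For the tuning used in \cite{vgm}, the bound in Theorem~\ref{thm:budget} is several hundred.
The corollary is thus consistent with the successful 100~s simulation reported there.

\section{Conclusion}

This paper determines the small-noise error of the embedded minimum energy observer for full-state measurements and isotropic noise, on spheres, rotation groups, and all other orbits that satisfy (A1)--(A3).
Started at the true state, the observer minimises its own cost exactly and globally over polynomially long horizons, yet its mean square error settles at the two-thirds power of the Kalman error.
With implicit outputs and a persistent residual, it cannot be continued for all time.
In both cases the normal gradient accumulates because the cost allows no disturbance to act on it.
The corresponding error laws for partial outputs, anisotropic noise and non-compact groups remain open.

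\appendix
\section{Proofs}

The \emph{coefficients} of an It\^o differential are its drift and its diffusion matrix.
We write $\calE(a)$ for an It\^o differential whose coefficients are $\tO(a)$ on $[0,T]$.

\begin{proof}[Proof of Lemma~\ref{lem:frame}]
The tangent, mixed and normal blocks of $\dot H=I-H\tau\tau^\top H$ are $I-h^2$, $-ch$ and $I-cc^\top$.
The product rule and \eqref{eq:frame} then give the equations for $h$, $c$ and $N$.
They also give $\td e=\tau^\top\sd x+S_{\nu^\top x}\,\sd\theta$, and $S_{\nu^\top\hat x}=-I$.

Since $\Pi_{\hat x}\eta=0$, equation \eqref{eq:observer} implies
\[
\td\eta=H\tau\,\sd\theta+\hat x\,\td t-\td Y .
\]
On the other hand $\eta=\nu(\rho-\nn)$, so $\td\eta=-\tau(S_\rho-I)\,\sd\theta+\nu\,\sd\rho$.
The tangent components of these two expressions give the equation for $\theta$, and the normal components give the equation for $\rho$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fast}]
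We use a standard confinement estimate.
Suppose that $X_0=0$ and $\td X=f\,\td t+\Sigma\,\td W$ on $[0,T]$, with
\begin{equation}\label{eq:confine}
\langle X,f\rangle\leq\gamma(a^2-|X|^2),\qquad |\Sigma|^2\leq\gamma a^2,
\end{equation}
where $\gamma\in[0,1]$ is adapted and $a>0$ is deterministic.
The drift of $\Phi=\exp(|X|^2/2a^2)$ is at most $\gamma\Phi(\frac32-\log\Phi)\leq2$.
By optional stopping, $|X|$ reaches $La$ on $[0,T]$ with probability at most $(1+4\sigma^{-K})\exp(-L^2/2)$.
Thus $|X|\leq La$ on $[0,T]$ with overwhelming probability.

We next put Lemma~\ref{lem:frame} in It\^o form.
On $[0,T]$, \eqref{eq:slowbounds} and \eqref{eq:fastbounds} give
\[
P^{-1}=O(1/p),\qquad P^{-1}-S_\rho^{-1}=\tO(\sigma/p^2),\qquad |x-\hat x|=\tO(\sigma^{2/3}).
\]
The diffusion matrices can be read from Lemma~\ref{lem:frame}.
They are
\begin{itemize}
\item $O(\sigma/p)$ for $\theta$, $u$, and every smooth function of the frame, such as $\alpha$;
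\item $\tO(\sigma)$ for $x$, $h$, $N$, $\rho$ and $P$;
\item $O(1)$ for $c$ and $N\alpha$.
\end{itemize}
These estimates bound all the It\^o corrections.
The processes $w^i=\int\tau^\top\td W^i$ are independent standard Brownian motions in $\R^k$.
Using $\tau^\top\Pi_x=\tau^\top+O(|x-\hat x|)$ and \eqref{eq:chord}, we obtain
\begin{align}
\td\theta&=S_\rho^{-1}(e\,\td t+\sigma\,\td w^2)+\calE(\sigma^2/p),\label{eq:itotheta}\\
\td e&=\sigma\,\td w^1-\td\theta+\calE(\sigma^{5/3}),\label{eq:itoe}\\
\td\rho&=\calE(\sigma),\qquad \td N=(I-cc^\top)\,\td t+\calE(\sigma).\label{eq:itoslow}
\end{align}
In particular, the coefficients of $\td\theta$ and $\td\alpha$ are $O(L^2\sigma/\sqrt p)$, and those of $\td(N\alpha)$ are $O(L^8)$.

The process $X=e/\sqrt p$ satisfies
\[
\td X=-S_\rho^{-1}X\,\td t+\sigma p^{-1/2}(\td w^1-S_\rho^{-1}\td w^2)+\calE(\sigma^{5/3}p^{-1/2}).
\]
Here $S_\rho^{-1}\succeq\frac{2}{3p}I$ and $\sigma^{5/3}p^{-1/2}=O(\sigma^{4/3}/p)$.
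So \eqref{eq:confine} holds with $\gamma=1/(2p)$ and $a=O(\sigma)$.
By \eqref{eq:chord}, this gives $|x-\hat x|=O(L\sigma\sqrt p)$.

For the other four variables we use Lemma~\ref{lem:frame} together with
\begin{align}
\td(\sqrt p\,u)&=-\sqrt p\,u\,\td t+\sqrt p\,\td\theta+\calE(\sigma^2),\notag\\
\td r&=-r\,\td t+c(I-h)\,\td t-\alpha_{\sd\theta}h-\bigl(\sd(N\alpha)\bigr)_u .\label{eq:r}
\end{align}
Since $h\succeq I$, each of $X=\sqrt p\,u$, $c$, $h-I$, $r$ has a drift term whose inner product with $X$ is at most $-|X|^2$.
The remaining terms have coefficients of order $L^2\sigma$, $L^2$, $L^6\sigma$ and $L^{12}\sigma$, respectively.
Thus \eqref{eq:confine} holds with $\gamma=\frac12$, and the four variables are $O(L^3\sigma)$, $O(L^3)$, $O(L^7\sigma)$ and $O(L^{13}\sigma)$.
All five bounds are smaller than those in \eqref{eq:fastbounds} by a factor of order $L$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:average}]
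Let $M$ be a continuous local martingale, and let $v>0$ be known at the start of a time interval.
The probability that $M$ moves by $L\sqrt v$ from its starting value, while its quadratic variation grows by at most $v$, is at most $2\exp(-L^2/2)$.
Apply this to the finitely many martingales below, stopped at $T$, on each interval $[i,i+\ell+1]$ with integer $i\leq2\sigma^{-K}$.
With overwhelming probability, a martingale with diffusion matrix $\tO(a)$ then changes by $\tO(a\sqrt\ell)$ on every window, and a term $\calE(a)$ contributes $\tO(a\ell)$.

Taking $a$ deterministic in \eqref{eq:itoslow} proves the claims on the changes of $\rho$ and $\sigma N$.
In particular, $p$ is constant up to a factor $1+o(1)$ on each of these intervals.
We may therefore also let $a$ contain powers of $p$.

The tensor $\alpha$ is a smooth function on the compact manifold of frames.
Hence $\td\alpha=\sum_i\alpha^i\,\sd\theta_i$, where the $\alpha^i$ are bounded and $\td\alpha^i=\calE(\sigma/\sqrt p)$.
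By \eqref{eq:itoe},
\[
\td\Bigl(\alpha+\sum_i\alpha^ie_i\Bigr)=\sigma\sum_i\alpha^i\,\td w^1_i+\calE(\sigma^{5/3}).
\]
So $\alpha$ changes by $\tO(\sigma^{2/3}+\sigma\sqrt\ell+\sigma^{5/3}\ell)=\tO(\sigma^{7/12})$.

Now fix a window $[t,t+\ell]\subset[0,T]$, and denote averages over it by a bar.
Let $\Omega$ be the value of $S_\rho^{-1}$ at time $t$.
On the window, $S_\rho^{-1}=\Omega+\tO(\sigma^{1/6}/p)$.
Apply It\^o's formula to $ee^\top$, $ue^\top$ and $uu^\top$, using \eqref{eq:itotheta} and \eqref{eq:itoe}, and divide by $\ell$.
With $\chi=\sigma^{2+1/12}$, the result is
\begin{align*}
\Omega\,\overline{ee^\top}+\overline{ee^\top}\,\Omega&=\sigma^2(I+\Omega^2)+\tO(\chi),\\
\overline{ue^\top}\,(I+\Omega)&=\Omega\,\overline{ee^\top}-\sigma^2\Omega^2+\tO(\chi),\\
2\,\overline{uu^\top}&=\Omega\,\overline{eu^\top}+\overline{ue^\top}\,\Omega+\sigma^2\Omega^2+\tO(\chi/p).
\end{align*}
The errors have four sources, whose sizes up to powers of $L$ are as follows.
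\[
\begin{array}{c|cccc}
 & \text{end points} & \text{martingale} & \text{freezing }S_\rho^{-1} & \text{terms }\calE\\ \hline
ee^\top & \sigma^2p/\ell & \sigma^2\sqrt{p/\ell} & \sigma^{2+1/6} & \sigma^{2+1/3}\\
ue^\top & \sigma^2/\ell & \sigma^2/\sqrt\ell & \sigma^{2+1/6} & \sigma^{2+2/3}\\
uu^\top & \sigma^2/(p\ell) & \sigma^2/(p\sqrt\ell) & \sigma^{2+1/6}/p & \sigma^3/p
\end{array}
\]
Since $p/\ell\leq3\sigma^{1/6}$, they are all of the stated order.
The inverse of $X\mapsto\Omega X+X\Omega$ has norm $O(p)$.
Solving the three equations in turn gives
\begin{equation}\label{eq:moments}
\begin{aligned}
\overline{ee^\top}&=\tfrac12\sigma^2(\Omega^{-1}+\Omega)+\tO(\chi p),\\
\overline{ue^\top}&=\tfrac12\sigma^2(I-\Omega)+\tO(\chi),\\
\overline{uu^\top}&=\tfrac12\sigma^2\Omega+\tO(\chi/p).
\end{aligned}
\end{equation}
The first of these, with \eqref{eq:chord}, proves \eqref{eq:avgmse}.

Since $c=N\alpha_u+\tO(\sigma)$, equation \eqref{eq:itoslow} becomes
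\[
\td N=(I-N\calL[uu^\top]N)\,\td t+\calE(\sigma).
\]
Freezing $N$ and $\alpha$ at time $t$ changes the drift by $\tO(\sigma^{1/6})$.
Then \eqref{eq:moments} and $|N|^2=O(p/\sigma^2)$ prove \eqref{eq:avgN}.

Finally, \eqref{eq:r} shows that $\td r=\calE(\sigma)$, and so $r\,\sd\theta=\calE(\sigma^2)$.
Use $\td\theta=u\,\td t+\td u$, the symmetry of $\alpha$, and $\td(N\alpha)=\calE(1)$ to obtain
\[
c\,\sd\theta=N\alpha(u,u)\,\td t+\tfrac12\td\bigl(N\alpha(u,u)\bigr)+\calE(\sigma^2).
\]
As $|e|^3=\tO(\sigma^2)$, Lemma~\ref{lem:frame} and \eqref{eq:chord} now give
\[
\td\bigl(\rho-\tfrac12N\alpha(u,u)\bigr)=\bigl(N\alpha[uu^\top]-\tfrac12\alpha[ee^\top]\bigr)\td t-\sigma\nu^\top\td W^2+\calE(\sigma^2).
\]
Average this over the window, freeze $N$ and $\alpha$, and insert \eqref{eq:moments}.
We measure each error relative to $\sigma/\sqrt p$.
The end-point term is $\tO(1/\ell)$, the martingale is $\tO(\sqrt{p/\ell})$, and freezing costs $\tO(\sigma^{1/6})$.
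The term $\calE(\sigma^2)$ and the contribution $\frac14\sigma^2\alpha[\Omega]$ of $\overline{ee^\top}$ are $\tO(\sigma^{2/3})$.
The errors in \eqref{eq:moments} contribute $\tO(\sigma^{1/12}(1+\sigma p^{3/2}))$.
By \eqref{eq:slowbounds}, all of these are $\tO(\sigma^{1/12})$, which proves \eqref{eq:avgrho}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:repair}]
Here $H\equiv I$ and $\td b=\td Y-b\,\td t$, so $\hat x$ is a point of $\calM$ nearest to $b$.
The difference $f=x-b$ satisfies $f_0=0$ and
\[
\td f=-f\,\td t-\tfrac12\varepsilon^2x\,\td t+\sigma\Pi_x\,\td W^1-\sigma\,\td W^2 .
\]
Hence $\mathbb{E}|f|^j=O(\sigma^j)$ for each $j$, uniformly in $t$.
The nearest-point map has derivative $\Pi_x$ at $x$, and $|x-\hat x|\leq2|f|$ always.
Therefore $x-\hat x=\Pi_xf+O(|f|^2)$ for all $f$.
By It\^o's formula, $\td(\Pi_xf)$ equals $-\Pi_xf\,\td t+\sigma\Pi_x(\td W^1-\td W^2)$ plus a differential with coefficients $O(\sigma|f|+\sigma^2)$.
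It follows that
\[
\frac{\td}{\td t}\mathbb{E}|\Pi_xf|^2=-2\,\mathbb{E}|\Pi_xf|^2+2\varepsilon^2+O(\sigma^3),
\]
and integrating this gives the result.
\end{proof}

\end{document}
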